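# The efficiency bound for the average treatment effect in proportional dimensions: arbitrary nuisance structure and the role of prediction error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of confounders is comparable to the sample size, standard estimators of the average treatment effect (ATE) have a larger variance than classical theory predicts. We determine how much of this inflation is unavoidable in the linear–logistic model with Gaussian covariates of Jiang, Mukherjee, Sen and Sur. The result covers every aspect ratio and arbitrary structure of the nuisance parameters. We show that (i) the structure affects the asymptotic minimax variance only through the signal strengths and the $3\times3$ matrix of optimal prediction errors, by an explicit formula, and (ii) a debiased posterior mean is asymptotically normal with this variance. The nuisances may be dense, linearly sparse, discrete, low rank or mutually dependent, and need not be consistently estimable. The proof combines a second-order least favorable perturbation, a martingale argument for overlap concentration, and a leave-two-out computation accurate to $o(n^{-1/2})$.

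## 1. Introduction

Semiparametric theory tells the analyst of an observational study how accurately a causal effect can be estimated [9]. The augmented inverse probability weighting (AIPW) estimator attains this benchmark when the propensity score and the outcome regression are learned fast enough [8]. If the number of confounders $p$ is proportional to the sample size $n$, these nuisances usually cannot be learned consistently, and the benchmark no longer applies.

Jiang, Mukherjee, Sen and Sur [11] proved a central limit theorem for the cross-fit AIPW estimator in this regime. In their running example, its standard error on the $\sqrt n$ scale is about $5.5$, against a classical value of $2.06$. They ask which estimators are efficient, and what more powerful nuisance learners would change [11, Section 6, (iv) and (vi)].

These two questions are linked. In proportional dimensions, knowing that a coefficient vector is sparse or binary changes its estimation error by a constant amount. One should therefore expect a different efficiency bound for each kind of structure. We show that one formula gives all of them.

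### 1.1. Our contributions

1. We find the exact local asymptotic minimax risk for the ATE around an arbitrary prior on the nuisances (Theorem 3.3). The prior need not have independent coordinates, a density or any symmetry. Every limit $\kappa\in(0,\infty)$ of $p/n$ is allowed, whereas the estimator of [11] requires $\kappa<1/6$.

2. We deduce exact frequentist minimax constants for classes generated by a symmetry group (Corollary 3.4). These include classes with a prescribed empirical distribution of coefficients, as in [11].

3. We construct an estimator that satisfies a studentized central limit theorem with the optimal variance (Theorem 3.5).

4. For independent nuisances we give the bound in closed form (Section 4). It inherits the phase transitions of the outcome regression. It exceeds the classical bound even when the nuisances are known up to $o(1)$.

**Organization.** Section 2 gives the setup and earlier work, Section 3 the main results, and Section 4 explicit formulas. Section 5 outlines the proof and Section 6 lists open questions. Complete proofs are in the appendices.

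### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $W_2$ for the corresponding Wasserstein distance, and $\operatorname{sym}M=(M+M^\top)/2$. The logistic function is $\sigma(\cdot)$. Given a prior, $\langle\cdot\rangle_m$ and $\operatorname{Cov}_m$ denote the posterior mean and covariance after $m$ observations. The expectation $\mathbb E$ averages over both the parameter and the data.

## 2. Setup

We use the model of [11], rescaled so that the covariates have unit variance. We observe $n$ independent copies of $(x,A,y)$, where

$$x\sim N(0,I_p),\qquad \mathbb P(A=1\mid x)=\sigma(x^\top\beta),\qquad y=\alpha^{(A)}+x^\top\beta^{(A)}+\sigma_A\epsilon .$$

Here $\epsilon$ is an independent standard Gaussian, the noise levels $\sigma_0,\sigma_1>0$ are known, and $p/n\to\kappa\in(0,\infty)$.

Put $B=[\beta,\beta^{(0)},\beta^{(1)}]\in\mathbb R^{p\times3}$, $\alpha=(0,\alpha^{(0)},\alpha^{(1)})^\top$ and $\vartheta=(\alpha,B)$. The three coordinates are labeled $\pi,0,1$. The ATE is $\Delta=e^\top\alpha$, where $e=(0,-1,1)^\top$. Given $x$, the density $P(z\mid t)$ of $z=(A,y)$ depends only on the index $t=\alpha+B^\top x$. We write

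$$g=\nabla_tP/P,\qquad H=\nabla_t^2P/P .$$

Fix a large constant $K$, and let $\Theta=\{\vartheta:\|\alpha\|\le K,\ \|B\|\le K\}$. The structure of the nuisances is described by an arbitrary probability measure $\Pi_n$ on $\{\|B\|\le K-1,\ B^\top B\succeq I/K\}$. Our object of study is the local minimax risk

$$\mathcal R_n(\Pi_n,r)=\inf_{\hat\Delta}\ \sup_{Q}\ n\,\mathbb E_Q(\hat\Delta-\Delta)^2 .$$

The supremum is over all priors $Q$ on $\Theta$ whose $B$-marginal is within $W_2$-distance $r$ of $\Pi_n$.

For any prior, define

$$\hat B_m=\langle B\rangle_m,\qquad q_m=\hat B_m^\top\hat B_m,\qquad \Gamma_m=\langle B^\top B\rangle_m-q_m,\qquad \Xi_m=(p/m,q_m,\Gamma_m).$$

Thus $\Gamma_m$ is the error covariance of the best prediction of $B^\top x$ at a new covariate. When the prior is $\Pi_n$, we take $\alpha=0$.

**Definition 2.1 (Regular).** The sequence $\Pi_n$ is *regular* if $\mathbb E\operatorname{tr}\Gamma_m-\mathbb E\operatorname{tr}\Gamma_n\to0$ whenever $m/n\to1$.

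This excludes only a jump of the learning curve at the given aspect ratio. The map $m\mapsto\mathbb E\operatorname{tr}\Gamma_m$ is bounded and monotone. By Helly's theorem, every sequence of priors indexed by $p$ has a subsequence that is regular at $n=\lfloor p/\kappa\rfloor$ for all but countably many $\kappa$.

### 2.1. Background

**Consistent nuisances.** Classical lower bounds perturb the parameter in finitely many directions [9, 10]. Random perturbations in many directions, and the matching second-order $U$-statistics, appear in the theory of quadratic functionals and higher-order influence functions [3, 16]. We use both ideas.

**Inconsistent nuisances.** Yadlowsky [19] compared AIPW with least squares imputation. Celentano and Wainwright [6] constructed consistent estimators for $p>n$, building on the correlation adjustment of [5]. Chen, Liu and Mukherjee [7] obtained asymptotically normal moment estimators.

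McGrath et al. [13] minimized the variance within families of debiased ridge estimators of a related functional, and left the minimum achievable variance open. Yan, Li and Liu [20] found minimax rates for averages of functions of regression coefficients. See [12, Section 4.4] for a survey. To our knowledge, this literature contains no sharp lower bound for the ATE.

**Optimal prediction.** For generalized linear models with i.i.d. coefficients, Barbier et al. [2] computed the limiting Bayes error. Sáenz and Sur [17] described posterior marginals by leave-one-out arguments. Such results identify the input to our formula, but our proofs do not use them.

## 3. Main Results

The bound is defined through a three-dimensional experiment. Given a *state* $\Xi=(\kappa,q,\Gamma)$ with $q,\Gamma\succeq0$, draw

$$\omega\sim N(0,q),\qquad t\mid\omega\sim N(\omega,\Gamma),\qquad z\sim P(\cdot\mid t). \tag{3.1}$$

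Set $\bar g=\mathbb E[g\mid z,\omega]$, $\bar H=\mathbb E[H\mid z,\omega]$ and $\mathcal I=\mathbb E[\bar g\bar g^\top]$.

**Definition 3.1 (Admissible).** A state is *admissible* if $q+\Gamma\succ0$ and

$$\mathcal M(\Xi):=\begin{pmatrix}q&\Gamma\mathcal I\\ \mathcal I\Gamma&\kappa\mathcal I-\mathcal I\Gamma\mathcal I\end{pmatrix}\succeq0 .$$

We will prove that posterior states are asymptotically admissible, so this is not an assumption.

Let $\theta=(a,N,C)$, where $a\in\{0\}\times\mathbb R^2$, $N\in\mathbb R^{3\times3}$ and $C$ is symmetric. Define

$$s_\theta=a^\top\bar g+\omega^\top N\bar g+\tfrac12\operatorname{tr}(C\bar H),\qquad D\theta=C-2\operatorname{sym}(\Gamma N),\qquad \Sigma=\Gamma+\Gamma q^{-1}\Gamma .$$

For a symmetric $3\times3$ matrix $Y$, put

$$F(\theta,Y)=2e^\top a-\mathbb Es_\theta^2-2\operatorname{tr}(YD\theta)+2\kappa\operatorname{tr}(Y\mathcal I^{-1}Y\mathcal I^{-1})-4\operatorname{tr}(Y\Sigma Y\mathcal I^{-1}).$$

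**Proposition 3.2.** At an admissible state, $q$ and $\mathcal I$ are invertible and the quadratic $F$ has a unique stationary point $(\theta^*,Y^*)$. Moreover,

$$V(\Xi):=\min_Y\sup_\theta F(\theta,Y)=e^\top a^*>0 . \tag{3.2}$$

So $V$ is computed from a linear system of fixed size, which stays invertible at nearby states. We extend $V$ smoothly beyond a neighborhood of the admissible states in the relevant compact range, keeping it bounded and bounded away from zero. The choice of extension has no effect on the results.

**Theorem 3.3.** Let $\Pi_n$ be regular, and let $r_n\to0$ with $n^{1/4}r_n\to\infty$. Then

$$\mathcal R_n(\Pi_n,r_n)=\mathbb E_{\Pi_n}V(\Xi_n)+o(1).$$

For an arbitrary sequence of priors, the difference between the two sides therefore tends to zero in $L^1(d\kappa)$ on compact subsets of $(0,\infty)$. This follows from the remark after Definition 2.1 and dominated convergence. The exponent $1/4$ is sharp, as shown in Section 4.

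**Corollary 3.4.** Let $\mathcal O_n$ be a compact group of orthogonal $p\times p$ matrices. Let $\Pi_n$ be the uniform measure on an orbit $\mathcal O_nB_n$, and assume the conditions of Theorem 3.3. Put $\Theta_n=\{\vartheta\in\Theta:\operatorname{dist}(B,\mathcal O_nB_n)\le r_n\}$. Then

$$\inf_{\hat\Delta}\sup_{\vartheta\in\Theta_n}n\,\mathbb E_\vartheta(\hat\Delta-\Delta)^2=\mathbb E_{\Pi_n}V(\Xi_n)+o(1).$$

For the permutation group, $\Theta_n$ is a $W_2$-ball around a joint empirical distribution of coefficients. The full orthogonal group gives dense nuisances with a given Gram matrix. Other groups describe group sparsity or low rank, and the trivial group gives a Euclidean ball.

We next describe the estimator. Let $c=(v,M,\Lambda)$ range over the same space as $\theta$. Define

$$S_c(\vartheta)=\sum_{i\le m}\Big\{v^\top g_i+x_i^\top BMg_i+\frac{\|x_i\|^2}{m}\operatorname{tr}(\Lambda H_i)\Big\}+\frac1m\sum_{i\ne j}(x_i^\top x_j)\,g_i^\top\Lambda g_j ,$$

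where $g_i$ and $H_i$ are evaluated at $\vartheta$. Let $c(\Xi)$ be given by

$$v=a^*,\qquad \Lambda=\mathcal I^{-1}Y^*\mathcal I^{-1},\qquad M=N^*-2q^{-1}\Gamma\mathcal I\Lambda ,$$

again extended to a smooth bounded function. The *debiased posterior mean* is

$$\hat\Delta=\big\langle\Delta+m^{-1}S_{c(\Xi_m)}\big\rangle_m . \tag{3.3}$$

Posterior draws are corrected by a first-order influence function in [21], where the posterior contracts. Here it need not contract.

For $\Lambda\succeq0$, define the *local perturbation*

$$\vartheta^c=\big(\alpha+n^{-1/2}v,\ \ B+n^{-1/2}BM+\sqrt2\,n^{-3/4}W\Lambda^{1/2}\big), \tag{3.4}$$

where $W\in\mathbb R^{p\times3}$ has independent standard Gaussian entries.

**Theorem 3.5.** Let $\Pi_n$ be regular. There are sample sizes $m\le n$ with $m/n\to1$, working priors, and a data-driven recentering of the outcomes in each arm, such that the resulting estimator (3.3) satisfies

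$$\sqrt{n/V(\Xi_m)}\,(\hat\Delta-\Delta)\xrightarrow{d}N(0,1).$$

This holds for every sequence of intercepts with $\|\alpha\|\le K$, when $B$ is drawn from $\Pi_n$ or from any fixed local perturbation of $\Pi_n$.

The construction is given in Appendix A. For the priors of Corollary 3.4 the estimator is invariant under $\mathcal O_n$, so the limit also holds at the deterministic matrix $B_n$.

## 4. Explicit Formulas

If the three columns of $B$ are independent under $\Pi_n$, the posterior factorizes and $\Gamma_n$ is diagonal.

**Proposition 4.1.** Let $\Xi$ be admissible with $\Gamma=\operatorname{diag}(R,R_0,R_1)$. Put

$$\gamma^2=q_{\pi\pi}+R,\qquad \chi=2\,\mathbb E\sigma'(t_\pi),\qquad j=\mathcal I_{\pi\pi},\qquad \delta_a=\frac{R_a}{2(\sigma_a^2+R_a)} .$$

Then

$$V(\Xi)=\sum_{a=0,1}\frac{2(\sigma_a^2+R_a)}{\displaystyle 1-\chi^2\gamma^2-\frac{\chi^2}{j}\cdot\frac{(1-jR)(\kappa-\delta_a)}{1-jR+\kappa-\delta_a}} . \tag{4.1}$$

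**Does inflation disappear for consistent nuisances?** It does not. For a point mass at $B_n$ we have $\Gamma=0$ and $j=\chi/2$, so

$$V=\frac{2(\sigma_0^2+\sigma_1^2)}{1-\chi^2\gamma^2-2\chi\kappa/(1+\kappa)} .$$

At $\kappa=0$ this is the parametric bound.

On balls of radius $r=o(n^{-1/4})$, the parametric bound remains attainable for every $\kappa$. To see this, average $y_i-x_i^\top\beta_n^{(1)}$ with weights $A_i(1-\chi x_i^\top\beta_n)$, and treat the controls symmetrically. The bias is $O(r^2)$, and each arm contributes asymptotic variance $2\sigma_a^2/(1-\chi^2\gamma^2)$. The clipping in (A.3) turns this into a risk bound. Hence the radius in Theorem 3.3 is sharp.

**How much of the AIPW inflation is necessary?** Figure 1 of [11] uses $\kappa=0.07$, unit noise, and three coefficient vectors of norm $0.1$. With these strengths and independent priors, (4.1) gives $\sqrt V\approx2.08$. Almost all of the inflation to $5.5$ is therefore avoidable.

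**Phase transitions.** The $a$th term of (4.1) equals $2\sigma_a^2$ divided by

$$(1-2\delta_a)\Big\{1-\chi^2q_{\pi\pi}-\frac{\chi^2}{j}+\frac{\chi^2(1-jR)^2}{j(1-jR+\kappa-\delta_a)}\Big\}.$$

Bessel's inequality for $2A-1$ against $\omega_\pi$ and $\bar g_\pi$ gives $1-\chi^2q_{\pi\pi}-\chi^2/j\ge0$. Admissibility gives $jR\le\kappa$. Hence the display is strictly decreasing in $\delta_a$, and $V$ is strictly increasing in $R_a$. A discontinuity in the optimal outcome error, of the kind studied in [2], thus produces a discontinuity in the efficiency bound.

## 5. Proof Outline

**A second-order score.** The perturbation (3.4) moves $B$ by order $n^{-1/4}$ in a random direction. By the heat equation, its score is $S_c/\sqrt n$. Mixing over $c$ makes any prior smooth in these directions without changing its prediction error.

**Overlap concentration.** Posterior means are martingales in the sample size. At some nearby sample size, their increments are therefore $O(n^{-1/2})$. We show that this forces the inner products of posterior draws to concentrate at the same rate. The argument is related to pinning [14] and to [1], but it reveals no side information. This makes it usable for upper bounds.

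**Leave two out.** We use the cavity method [18] to show that perturbing the prior in the direction $c(\Xi)$ acts on the posterior like an exponential tilt by $\Delta$ (Lemma B.3). The stationarity equations for $F$ say exactly that all other first-order effects cancel.

**A risk identity.** The tilting relation gives Stein's equation for $\hat\Delta-\Delta$, and hence the central limit theorem. It also gives an analogue of Brown's identity [4]:

$$m\,\mathbb E(\langle\Delta\rangle_m-\Delta)^2=\mathbb EV(\Xi_m)-m^{-1}\mathbb E\langle S_{c(\Xi_m)}\rangle_m^2+o(1).$$

Dropping the subtracted term gives the upper bound. A wide mixture over $c$ makes that term small, which gives the lower bound.

## 6. Discussions and Open Questions

(i) *Computation.* The estimator (3.3) requires posterior expectations. The best variance attainable in polynomial time is open when posterior sampling is hard.

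(ii) *Assumptions.* We assume known Gaussian covariates, known noise levels, and linearly independent coefficient vectors. A known covariance matrix is covered by whitening, since $\Pi_n$ is arbitrary. Unknown covariate laws are not covered.

(iii) *Critical aspect ratios.* Theorem 3.3 makes no claim at a jump of the learning curve.

(iv) *Adaptation.* Our estimator uses $\Pi_n$. It would be useful to attain the bound for many structures simultaneously.

## References

[1] J. Barbier. Overlap matrix concentration in optimal Bayesian inference. *Inf. Inference*, 2021.

[2] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[3] P. Bickel and Y. Ritov. Estimating integrated squared density derivatives. *Sankhyā A*, 1988.

[4] L. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 1971.

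[5] M. Celentano and A. Montanari. CAD: Debiasing the Lasso with inaccurate covariate model. arXiv:2107.14172.

[6] M. Celentano and M. Wainwright. Challenges of the inconsistency regime: Novel debiasing methods for missing data models. arXiv:2309.01362.

[7] X. Chen, L. Liu and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

[8] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 2018.

[9] J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 1998.

[10] J. Hájek. Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp.*, 1972.

[11] K. Jiang, R. Mukherjee, S. Sen and P. Sur. A new central limit theorem for the augmented IPW estimator: Variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.

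[12] A. Maleki et al. High-dimensional statistics: Reflections on progress and open problems. arXiv:2605.05076.

[13] S. McGrath, D. Mukherjee, R. Mukherjee and Z. Wang. Optimal nuisance function tuning for estimating a doubly robust functional under proportional asymptotics. arXiv:2509.25536.

[14] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[15] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.

[16] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[17] M. Sáenz and P. Sur. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

[18] M. Talagrand. *Mean Field Models for Spin Glasses*. Springer, 2011.

[19] S. Yadlowsky. Explaining practical differences between treatment effect estimators with high dimensional asymptotics. arXiv:2203.12538.

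[20] S. Yan, W. Li and J. S. Liu. Semiparametric inference for empirical coefficient functionals with inconsistent high-dimensional nuisance estimates. arXiv:2612.26386.

[21] A. Yiu, E. Fong, C. Holmes and J. Rousseau. Semiparametric posterior corrections. arXiv:2306.06059.

## Appendix A. Proofs of the Main Results

### A.1. Notations and preliminary facts

Sample sizes lie in $[n/2,2n]$. Constants $C$ depend only on $K,\kappa,\sigma_0,\sigma_1$. The symbols $O$ and $o$ may also depend on quantities held fixed as $n\to\infty$. All lemmas hold with any fixed radius in place of $K$. Write $\rho=B^\top B$ and $\tilde t_i=B^\top x_i$.

A sequence of priors $Q$ is *localized* if $\|B\|$ and $\sqrt n\|\alpha\|$ are bounded, and its $B$-marginal is at $W_2$-distance $o(1)$ from $\Pi_n$.

A *smoothing density* is a probability density $w=w_0^4$, where $w_0$ is smooth with compact support in $\{c:\Lambda\succ0\}$. The prior $Q^w$ draws $\vartheta_0\sim Q$ and $c^\circ\sim w$ independently, and sets $\vartheta=\vartheta_0^{c^\circ}$. We keep $(\vartheta_0,c^\circ)$ as part of the parameter.

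We condition $W$ in (3.4) on $\|W\|^2\le6p$, so that $Q^w$ is localized whenever $Q$ is. The excluded event has exponentially small probability, and all variables below have polynomially bounded fourth moments. We suppress the resulting exponentially small errors.

Let $\mathcal L$ be the likelihood of $m$ observations. Let $S'_c$ be $S_c$ with $BM$ replaced by $B_0M$, where $B_0$ is the matrix in $\vartheta_0$. Let $\partial_c$ denote the derivative in $c^\circ$ along $(v,M,n\Lambda/m)$. The chain rule and the heat equation give

$$\partial_c\,\mathbb E_W\mathcal L(\vartheta_0^{c^\circ})=n^{-1/2}\,\mathbb E_W\big[(\mathcal LS'_c)(\vartheta_0^{c^\circ})\big]. \tag{A.1}$$

Given the parameter and the covariates, $g_i$ and $H_i$ are centered and independent across $i$. Hence $\mathbb E(S'_c)^2\le Cn\|c\|^2$ and $\mathbb E(S_c-S_c')^2=o(n)$. Integrating (A.1) along a segment, the joint laws $\mathbb P_c$ of $\vartheta_0$ and the data under the perturbation $c$ satisfy

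$$\|\mathbb P_{c_1}-\mathbb P_{c_2}\|_{\rm TV}\le C\|c_1-c_2\|. \tag{A.2}$$

**Lemma A.1.** Let $\xi=x\,\big(2A-1,\ 2(1-A)y,\ 2Ay\big)\in\mathbb R^{p\times3}$ and $\phi=\mathbb E_\vartheta\xi$. Then $B=\phi G$ for a bounded $3\times3$ matrix $G(\vartheta)$. There are estimators of $\alpha$, $\rho$ and $G$ whose errors have fourth moments at most $C/n^2$, uniformly on $\Theta$.

**Lemma A.2.** Let $\Pi_n$ be regular and $Q$ localized. For every bounded Lipschitz $f$,

$$\lim_{\varepsilon\to0}\limsup_{n}\max_{|m-n|\le\varepsilon n}\big|\mathbb E_Qf(\Xi_m)-\mathbb E_{\Pi_n}f(\Xi_n)\big|=0 .$$

**Lemma A.3.** Fix a localized $Q$, a smoothing density $w$ and a small $\varepsilon>0$. Each of the intervals $[(1-\varepsilon)n,n]$ and $[n,(1+\varepsilon)n]$ contains an $m$ for which the following hold under $Q^w$.

- (a) The distance from $\Xi_m$ to the admissible states tends to zero in probability.
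- (b) $m\,\mathbb E(\hat\Delta-\Delta)^2=\mathbb EV(\Xi_m)+o(1)$.
- (c) $m\,\mathbb E(\hat\Delta-\langle\Delta\rangle_m)^2\le C\int\|\nabla w\|^2/w+o(1)$.
- (d) $\sqrt{m/V(\Xi_m)}(\hat\Delta-\Delta)$ is asymptotically $N(0,1)$ and asymptotically independent of $c^\circ$.

### A.2. Proof of Theorem 3.3

*Lower bound.* Take $Q=\delta_0\otimes\Pi_n$ and $w_k(c)\propto w(c/k)$ for a fixed $w$. The prior $Q^{w_k}$ moves $B$ by $O(n^{-1/4})$, so it lies in the neighborhood for large $n$. Choose $m\ge n$ in Lemma A.3. Parts (b) and (c) and Pythagoras' theorem give

$$\mathcal R_n(\Pi_n,r_n)\ge n\,\mathbb E(\langle\Delta\rangle_m-\Delta)^2\ge\frac{\mathbb EV(\Xi_m)}{1+\varepsilon}-\frac{C}{k^2}\int\frac{\|\nabla w\|^2}{w}-o(1).$$

Apply Lemma A.2, and let $n\to\infty$, $\varepsilon\to0$ and $k\to\infty$ in this order.

*Upper bound.* The neighborhood is convex and weakly compact, and the loss is convex. By the minimax theorem, it suffices to bound the Bayes risk of an arbitrary sequence $Q_0$ in the neighborhood.

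Let $\tilde\alpha$ be the estimator of Lemma A.1. Given any estimator $\hat\Delta$, let $\hat\Delta_\ell$ be its projection onto the interval $e^\top\tilde\alpha\pm\ell/\sqrt n$. If the interval contains $\Delta$, projection reduces the error. Otherwise the error is at most $2|e^\top\tilde\alpha-\Delta|$. Therefore

$$n\,\mathbb E(\hat\Delta_\ell-\Delta)^2\le\mathbb E\min\{n(\hat\Delta-\Delta)^2,4\ell^2\}+C/\ell^2 . \tag{A.3}$$

Take a uniformly shifted square grid of mesh $k/\sqrt n$ for the two intercepts. Let $[\alpha]$ be the lower corner of the cell containing $\alpha$. Then $\mathbb P([\tilde\alpha]\ne[\alpha])\le C/k$. Also, the law $Q$ of $(\alpha-[\alpha],B)$ under $Q_0$ is localized.

Subtract $[\tilde\alpha]_{A_i}$ from each $y_i$, apply (3.3) with the prior $Q^w$, and add back $e^\top[\tilde\alpha]$. Here $w$ is supported in $\{\|c\|\le1/k\}$, and $m\le n$ comes from Lemma A.3. By (A.2), the recentered data can be coupled with data from $Q^w$ outside an event of probability $C/k$. On that coupling the targets differ by at most $C/(k\sqrt n)$. By (A.3) and Lemma A.3(b), $n$ times the Bayes risk of $Q_0$ is at most

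$$\frac{\mathbb E_{Q^w}V(\Xi_m)}{1-\varepsilon}+\frac{C\ell^2}{k}+\frac C{\ell^2}+o(1).$$

Apply Lemma A.2, and let $n\to\infty$, $\varepsilon\to0$, $k\to\infty$ and $\ell\to\infty$ in this order.

Finally, Lemmas A.2 and A.3(a) show that $\Xi_n$ is asymptotically admissible under $\Pi_n$. So the extension of $V$ is immaterial. ∎

### A.3. Proof of Corollary 3.4

The priors used for the lower bound are supported on $\Theta_n$. For the upper bound, the Bayes risk is concave in the prior and invariant under $\mathcal O_n$. A least favorable prior on $\Theta_n$ may therefore be taken invariant. The $B$-marginal of such a prior is within $W_2$-distance $r_n$ of $\Pi_n$, so Theorem 3.3 applies. ∎

### A.4. Proof of Theorem 3.5

Fix $k$. Choose $w$ whose support comes within $1/k$ of every $c$ with $\Lambda\succeq0$ and $\|c\|\le3k$. Apply Lemma A.3 with $Q=\delta_0\otimes\Pi_n$, $\varepsilon=1/k$ and $m\le n$.

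For bounded Lipschitz $f$, consider the mean of $f$ at the studentized error, given $c^\circ=c$. By (A.2), this function of $c$ is Lipschitz uniformly in $n$. Part (d) then implies that it converges to $\mathbb Ef(N(0,1))$ uniformly on the support of $w$. Hence it is within $O(1/k)+o(1)$ of this limit whenever $\Lambda\succeq0$ and $\|c\|\le3k$.

Now recenter as in Section A.2, with mesh $k/\sqrt n$. Outside an event of probability $C/k$, this replaces any intercept by $v/\sqrt n$, with $v$ uniform on $\{0\}\times[0,k]^2$. Letting $k=k_n\to\infty$ slowly enough completes the proof. ∎

## Appendix B. Proof of Lemma A.3

We work under $Q^w$. A *test function* is a polynomial in the bounded vector $(\sqrt n\alpha,c^\circ)$. With $B^1,B^2$ independent posterior draws, put

$$\epsilon_l^2=\big\langle\|\alpha\|^2+\|\rho-\langle\rho\rangle_l\|^2+\|B^{1\top}B^2-q_l\|^2\big\rangle_l .$$

**Lemma B.1.** Each interval in Lemma A.3 contains an $m$ such that, for $l\in\{m-2,m\}$ and every test function $h$,

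$$\mathbb E\Big[\|\hat B_m-\hat B_{m-2}\|^2+(\langle h\rangle_m-\langle h\rangle_{m-2})^2+\|\operatorname{Cov}_l(h,B)\|^2+\|\operatorname{Cov}_l(B,B)\|^2+\epsilon_l^2\Big]=O(1/n).$$

Fix this $m$, and drop it from subscripts.

**Lemma B.2.** Every subsequential limit law of $\Xi$ is supported on admissible states.

Set $d=\sqrt n\Delta$ and $\mathcal S=\sqrt n\,S_{c(\Xi)}/m$. Consider statistics $\Psi=\Psi(\langle h\rangle,\Xi)$, where $\Psi$ is smooth and $h$ is a finite vector of test functions. Define

$$\dot\Psi=\nabla_1\Psi(\langle h\rangle,\Xi)^\top\operatorname{Cov}(h,d).$$

**Lemma B.3.** For every such $\Psi$ and every test function $h_0$,

$$\mathbb E[h_0\Psi\mathcal S]=\mathbb E[h_0\dot\Psi]+o(1).$$

*Proof of Lemma A.3.* Part (a) is Lemma B.2. Put

$$T=\sqrt n\hat\Delta=\langle d+\mathcal S\rangle,\qquad V'=\frac nmV(\Xi),\qquad \eta=-\frac nm\,\partial_{c(\Xi)}\log w(c^\circ).$$

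Integrate (A.1) by parts against $w$ and against $dw$. Since $\partial_cd=e^\top v$, we obtain

$$\langle\mathcal S\rangle=\langle\eta\rangle+o_{L^2}(1),\qquad \langle d\mathcal S\rangle=\langle d\eta\rangle-V'+o_{L^2}(1). \tag{B.1}$$

The first identity and Jensen's inequality prove (c).

Apply Lemma B.3 to the pair $(1,\langle h_0\rangle\Psi)$. The product rule gives

$$\mathbb E[h_0\Psi\langle\mathcal S\rangle]=\mathbb E[h_0\dot\Psi]+\mathbb E[\Psi\operatorname{Cov}(h_0,d)]+o(1).$$

Equivalently,

$$\mathbb E[h_0\Psi\,(T-d)]=\mathbb E[h_0\dot\Psi]+o(1). \tag{B.2}$$

Comparing (B.2) with Lemma B.3 at $h_0=d$ gives $\mathbb E[\Psi\,d\,(T-d-\mathcal S)]=o(1)$. By (B.1), this says

$$\mathbb E\big[\Psi\,\{V'-\operatorname{Cov}(d+\eta,d)\}\big]=o(1). \tag{B.3}$$

Let $f(T,\Xi)$ be smooth, with bounded first and second derivatives in $T$. Approximate $\nabla\log w$ in $L^2(w)$ by polynomials. This gives $\tilde\eta$ and $\tilde T=\langle d+\tilde\eta\rangle$, which approximate $\eta$ and $T$ in $L^2$, uniformly for large $n$.

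Use (B.2) with $\Psi=f(\tilde T,\Xi)$, for which $\dot\Psi=\partial_Tf(\tilde T,\Xi)\operatorname{Cov}(d+\tilde\eta,d)$. Then use (B.3) with $\Psi=\langle h_0\rangle\partial_Tf(\tilde T,\Xi)$. Removing the approximation yields

$$\mathbb E[h_0\,f(T,\Xi)(T-d)]=\mathbb E[h_0\,V'\partial_Tf(T,\Xi)]+o(1). \tag{B.4}$$

The choices $(h_0,f)=(1,T)$ and $(d,1)$ prove (b).

For (d), let $X=(T-d)/\sqrt{V'}$ and $\varphi(\lambda)=\mathbb E[h(c^\circ)e^{i\lambda X}]$, with $h$ a polynomial. Along a subsequence we may assume that $m/n$ converges. Expand $e^{-i\lambda d/\sqrt{V'}}$ in its uniformly convergent power series, and apply (B.4) term by term. This gives $\varphi'(\lambda)=-\lambda\varphi(\lambda)+o(1)$, with a locally bounded error. Hence $\varphi(\lambda)\to e^{-\lambda^2/2}\,\mathbb Eh(c^\circ)$. ∎

## Appendix C. Leave-Two-Out Computations

### C.1. Mean-field replacement

Let $\nu$ be the posterior given observations $3,\dots,m$. Denote its mean, state and fluctuation by $\hat B_\nu$, $\Xi_\nu$ and $\epsilon_\nu$, keeping $p/m$ as the first coordinate of $\Xi_\nu$. For $i=1,2$, put $\omega_i=\hat B_\nu^\top x_i$.

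Call $f(z_1,z_2,t_1,t_2,\alpha)$ *moderate* if it and all its derivatives in $(t_1,t_2,\alpha)$ grow at most polynomially. Let $\bar f$ be its conditional mean given $(z_i,\omega_i)_{i\le2}$, at $\alpha=0$, in two independent copies of (3.1) with state $\Xi_\nu$.

The function $\bar f$ and its derivatives also grow at most polynomially. Indeed, write $t=\omega+\Gamma^{1/2}\zeta$ with $\zeta$ standard Gaussian. Given $(z,\omega)$, the law of $\zeta$ is strongly log-concave, with mode of size $O(1+|y|+\|\omega\|)$.

We use the following standard consequence of Gaussian integration by parts, known as Price's theorem. If a smooth function has derivatives of at most exponential growth, then its Gaussian expectation is smooth in the mean and covariance. The derivatives are bounded on bounded sets, including at singular covariances.

Let $\mu$ be the product, over rows 1 and 2, of $N(0,I_p)$, counting measure on $\{0,1\}$, and $e^{-|y|}dy$. Write $\mathbb P\otimes\mu$ for its product with the law of the other rows.

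Let $\partial=x_2^\top\nabla_{x_1}$ and $f_0=g_1^\top\tilde t_2$. If $U$ does not depend on $x_1$, then $\partial\langle U\rangle=\operatorname{Cov}(U,f_0)$. For a function $U$ of the parameter and the data, Gaussian integration by parts in $x_1$ gives

$$\mathbb E[(x_1^\top x_2)\,g_1U]=\mathbb E[H_1\tilde t_2\,U+g_1\,\partial U]. \tag{C.1}$$

**Lemma C.1.** Let $f$ be moderate, let $h$ be a test function, and put $\tilde h=h-\langle h\rangle_\nu$.

- (i) $\langle hf\rangle-\langle h\rangle_\nu\bar f\to0$ in $L^r(\mathbb P)$ for every finite $r$. If $f$ grows at most quadratically, the same holds in $L^r(\mathbb P\otimes\mu)$.
- (ii) If a statistic $U$ tends to zero in $L^2(\mathbb P\otimes\mu)$, then $\mathbb E[\tilde hfU]=o(n^{-1/2})$.
- (iii) Both $\Xi-\Xi_\nu$ and $\partial\Xi$ are $o(n^{-1/2})$ in $L^{3/2}(\mathbb P)$.

*Proof.* The two rows have $\mu$-density $L=\prod_{i\le2}P(z_i\mid t_i)e^{|y_i|}$, so $\langle f\rangle=\langle fL\rangle_\nu/\langle L\rangle_\nu$. Consider the kernel

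$$\mathcal K(\vartheta^1,\vartheta^2)=\int(fL)(\vartheta^1)\,(fL)(\vartheta^2)\,d\mu .$$

By Price's theorem, it is a smooth function of $(\alpha^1,\alpha^2,\rho^1,\rho^2,B^{1\top}B^2)$ with bounded derivatives.

Let $\bar L$ be the mean of $L$ over independent $t_i\sim N(\omega_i,\Gamma_\nu)$. When the square below is expanded, each term is an average of this same smooth function. Its arguments are within root mean square distance $C\epsilon_\nu$ of $(0,0,\langle\rho\rangle_\nu,\langle\rho\rangle_\nu,q_\nu)$. Hence

$$\|\langle fL\rangle_\nu-\bar f\bar L\|_{L^2(\mu)}^2\le C\epsilon_\nu . \tag{C.2}$$

Next let $b$ be a function of the parameter with $\langle b\rangle_\nu=0$. Then $\|\langle bfL\rangle_\nu\|^2_{L^2(\mu)}=\langle b^1b^2\mathcal K\rangle_\nu$. Terms of $\mathcal K$ that depend on at most one draw contribute nothing. Taylor expansions of order zero and one therefore give

$$\|\langle bfL\rangle_\nu\|^2_{L^2(\mu)}\le C\min\big\{\langle b^2\rangle_\nu\,\epsilon_\nu,\ \ \|\operatorname{Cov}_\nu(b,B)\|^2+\|b\|_\infty^2\,\epsilon_\nu^2\big\}. \tag{C.3}$$

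In (C.2) and (C.3) the constant also depends on $f$.

*Proof of (ii).* We have $\mathbb E[\tilde hfU]=\mathbb E\int\langle\tilde hfL\rangle_\nu U\,d\mu$. Apply the Cauchy–Schwarz inequality, the second bound in (C.3), and Lemma B.1.

*Proof of (i).* The variable $1/\bar L$ is bounded in measure. So (C.2) and (C.3) give convergence in $\mathbb P\otimes\mu$-measure. The actual law has density $\langle L\rangle_\nu$, which is bounded in $L^2(\mathbb P\otimes\mu)$. Convergence therefore also holds in probability. The first claim follows because $\mathbb E|\langle f\rangle|^r\le\mathbb E|f|^r=O(1)$.

For the second claim, put $\tau=\|t_1\|^2+\|t_2\|^2$. By Jensen's inequality, the relative entropy of the full posterior with respect to $\nu$ is at most $C(1+y_1^2+y_2^2+\langle\tau\rangle_\nu)$. The entropy inequality then gives, for a small fixed $\lambda>0$,

$$\langle\tau\rangle\le C\big(1+y_1^2+y_2^2+\log\langle e^{\lambda\tau}\rangle_\nu\big).$$

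Since $\int\langle e^{\lambda\tau}\rangle_\nu\,d\mu\le C$, the right side is bounded in every $L^r(\mathbb P\otimes\mu)$. This gives the required uniform integrability.

*Proof of (iii).* Let $b$ be an entry of $\sqrt n\rho$ or $\sqrt n\hat B_\nu^\top B$, centered under $\nu$. Lemma B.1 gives $\mathbb Eb^2=O(1)$. By the first bound in (C.3), $\langle bf\rangle\to0$ in probability. It is bounded in $L^{7/4}$ by Hölder's inequality, so it tends to zero in $L^{3/2}$.

Take $f=1$ and $f=f_0$. This controls $\langle\rho\rangle-\langle\rho\rangle_\nu$ and $\partial\langle\rho\rangle$. With $\delta=\hat B-\hat B_\nu$, it also controls the first term in each of

$$q-q_\nu=2\operatorname{sym}(\hat B_\nu^\top\delta)+\delta^\top\delta,\qquad \partial q=2\operatorname{sym}\big\{\operatorname{Cov}(\hat B_\nu^\top B,f_0)+\delta^\top\operatorname{Cov}(B,f_0)\big\}.$$

The matrix $\delta$ is bounded and is $O(n^{-1/2})$ in $L^2$. Thus $\delta^\top\delta=O(n^{-2/3})$ in $L^{3/2}$. Finally, $\|\operatorname{Cov}(B,f_0)\|^2\le\|\operatorname{Cov}(B,B)\|\langle f_0^2\rangle$, which tends to zero in every $L^r$. ∎

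We also record two identities in (3.1), both obtained by Gaussian integration by parts:

$$\bar t:=\mathbb E[t\mid z,\omega]=\omega+\Gamma\bar g,\qquad \mathbb E[tg^\top\mid z,\omega]=\omega\bar g^\top+\Gamma\bar H . \tag{C.4}$$

Both $\bar g$ and $\bar H$ are centered given $\omega$.

### C.2. Proof of Lemma B.2

Let $\hat U=m^{-1}\sum_ix_i\langle g_i\rangle^\top$, and let $\psi=\psi(\Xi)\ge0$ be smooth. We compute the mean of $\psi$ times the Gram matrix of $[\hat B,\hat U]$. By Lemma C.1 and (C.2), expectations of products of posterior means may be evaluated in (3.1), up to $o(1)$.

By exchangeability and (C.4),

$$\mathbb E[\psi\hat B^\top\hat U]=\mathbb E[\psi\langle\tilde t_1\rangle\langle g_1\rangle^\top]=\mathbb E[\psi\,\Gamma\mathcal I]+o(1).$$

The diagonal terms of $\hat U^\top\hat U$ contribute $\mathbb E[\psi\,(p/m)\mathcal I]+o(1)$. The remaining terms contribute $(1-1/m)\,\mathbb E[\psi\,(x_1^\top x_2)g_1\langle g_2\rangle^\top]$. By (C.1) and Lemma C.1(iii), this equals

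$$\mathbb E\big[\psi\,\langle H_1\tilde t_2\rangle\langle g_2\rangle^\top+\psi\,\langle g_1\rangle\operatorname{Cov}(g_2,f_0)^\top\big]+o(1).$$

The first term vanishes in the limit because $\bar H_1$ is centered. By (C.4), the covariance in the second term is asymptotically $(\bar H_2-\bar g_2\bar g_2^\top)\Gamma\bar g_1$. So the second term is $-\mathbb E[\psi\,\mathcal I\Gamma\mathcal I]+o(1)$.

Thus $\mathbb E[\psi(\Xi)\mathcal M(\Xi)]$ is asymptotically positive semidefinite for every such $\psi$. Any limit law is therefore supported on $\{\mathcal M\succeq0\}$. Since the prior is localized, it is also supported on $\{q+\Gamma\succeq I/K\}$. ∎

### C.3. Proof of Lemma B.3

First take a fixed $c$. Replacing $\|x_i\|^2$ by $p$ changes $S_c$ by $O_{L^2}(1)$. Put

$$u=v^\top g+\tilde t^\top Mg+(p/m)\operatorname{tr}(\Lambda H).$$

By exchangeability,

$$m^{-1}\mathbb E[h_0\Psi S_c]=\mathbb E[h_0\Psi u_1]+(1-1/m)\,\mathbb E[h_0\Psi\,(x_1^\top x_2)g_1^\top\Lambda g_2]+O(1/n).$$

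Write $\Psi_\nu=\Psi(\langle h\rangle_\nu,\Xi_\nu)$, and define the $\nu$-centered function $k=\langle h_0\rangle_\nu\nabla_1\Psi_\nu^\top\tilde h$.

*The first term.* Since $u_1$ is centered given the parameter and the other rows, this term equals $\mathbb E[(\Psi-\Psi_\nu)\langle h_0u_1\rangle]$. Lemmas B.1 and C.1(iii) give

$$\Psi-\Psi_\nu=\nabla_1\Psi_\nu^\top\langle\tilde h\rangle+o_{L^{3/2}}(n^{-1/2}).$$

By Lemma C.1(i) and (ii), we may replace $\langle h_0u_1\rangle$ by $\langle h_0\rangle_\nu\bar u_1$. The first term is thus $\mathbb E[k\bar u_1]+o(n^{-1/2})$.

*The second term.* By (C.1), the expectation equals

$$\mathbb E[h_0\Psi\,\tilde t_2^\top H_1\Lambda g_2]+\mathbb E[\partial\Psi\,\langle h_0g_1^\top\Lambda g_2\rangle].$$

In the first part, symmetry allows us to average over all ordered pairs of rows. The result is a degenerate $U$-statistic given the parameter, so this part is $O(1/n)$.

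In the second part, Lemma C.1(iii) gives

$$\partial\Psi=\nabla_1\Psi^\top\big\langle\tilde h\,(f_0-\langle f_0\rangle)\big\rangle+o_{L^{3/2}}(n^{-1/2}).$$

Apply Lemma C.1(i) and (ii) to the statistics that multiply $\tilde hf_0$ and $\tilde h$. The second part becomes $\mathbb E[k\,(f_0-\bar f_0)\,\bar g_1^\top\Lambda\bar g_2]+o(n^{-1/2})$.

*Linearization.* We have shown that $m^{-1}\mathbb E[h_0\Psi S_c]=\mathbb E[k\Phi_c]+o(n^{-1/2})$, where

$$\Phi_c=\mathbb E\big[\bar u_1+(g_1^\top\tilde t_2-\bar g_1^\top\bar t_2)\,\bar g_1^\top\Lambda\bar g_2\ \big|\ \vartheta,\ \text{rows }3,\dots,m\big]. \tag{C.5}$$

Apply this to each basis vector $c$, with $\Psi$ multiplied by the corresponding coordinate of $c(\Xi)$. Summing gives

$$\mathbb E[h_0\Psi\mathcal S]=\sqrt n\,\mathbb E[k\,\Phi_{c(\Xi_\nu)}]+o(1).$$

By Price's theorem, $\Phi_c$ is a function of $(\alpha,\hat B_\nu^\top B,\rho)$ with bounded first and second derivatives. Expand it at $(0,q_\nu,\langle\rho\rangle_\nu)$. The constant term drops out because $k$ is centered. The remainder has mean $O(\mathbb E\epsilon_\nu^2)=O(1/n)$.

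By Lemmas B.2 and C.1(iii), $\Xi_\nu$ lies in the neighborhood where $c(\cdot)$ is given by its formula, with probability tending to one. Off this event, the linear term contributes $o(n^{-1/2})$ by the Cauchy–Schwarz inequality.

On this event, $t_i\mid\omega_i\sim N\big(\alpha+(I+N)^\top\omega_i,\ \Gamma_\nu+C\big)$, where

$$I+N=q_\nu^{-1}\hat B_\nu^\top B,\qquad \Gamma_\nu+C=\rho-B^\top\hat B_\nu q_\nu^{-1}\hat B_\nu^\top B .$$

So $\theta=(\alpha,N,C)$ is a smooth change of coordinates that vanishes at the expansion point. By Lemma E.1 below, the linear term is exactly $e^\top\alpha=\Delta$. Therefore

$$\mathbb E[h_0\Psi\mathcal S]=\mathbb E\big[\langle h_0\rangle_\nu\nabla_1\Psi_\nu^\top\operatorname{Cov}_\nu(h,d)\big]+o(1).$$

By Lemmas B.1 and C.1(iii), we may replace $\nu$ by the full posterior on the right. ∎

## Appendix D. Concentration and Stability

### D.1. Proof of Lemma A.1

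Let $\gamma=\|\beta\|$ and $\chi=2\mathbb E\sigma'(\gamma\zeta)$, with $\zeta\sim N(0,1)$. Stein's lemma and symmetry give $\mathbb E[Ax]=\chi\beta/2$ and $\mathbb E[Axx^\top]=I/2$. Hence

$$\phi=\big[\chi\beta,\ \ \beta^{(0)}-\alpha^{(0)}\chi\beta,\ \ \beta^{(1)}+\alpha^{(1)}\chi\beta\big],$$

and

$$\alpha^{(1)}=\frac{2\mathbb E[Ay]-\phi_\pi^\top\phi_1}{1-\|\phi_\pi\|^2},\qquad \alpha^{(0)}=\frac{2\mathbb E[(1-A)y]+\phi_\pi^\top\phi_0}{1-\|\phi_\pi\|^2}.$$

The function $\gamma\mapsto\chi\gamma=\mathbb E[\zeta\tanh(\gamma\zeta/2)]$ is smooth and odd, has positive derivative, and is at most $\sqrt{2/\pi}$. It follows that $\alpha$, $\gamma^2$, $G$ and $\rho$ are Lipschitz functions of $\mathbb E[Ay]$, $\mathbb E[(1-A)y]$ and $\phi^\top\phi$. This is the moment approach of [7].

Estimate $\phi^\top\phi$ by $\bar\xi_1^\top\bar\xi_2$, where $\bar\xi_1,\bar\xi_2$ are averages over the two halves of the sample. The error is $(\bar\xi_1-\phi)^\top\bar\xi_2+\phi^\top(\bar\xi_2-\phi)$. Every unit linear functional of $\xi$ has a bounded fourth moment, and $\mathbb E\|\bar\xi_2\|^4\le C$. Conditioning on $\bar\xi_2$ gives the claimed bound. ∎

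### D.2. Proof of Lemma B.1

Enumerate the monomial test functions as $h_1,h_2,\dots$, scaled to be bounded by one. Posterior means are bounded martingales. By the pigeonhole principle, some $m$ in the interval satisfies

$$\mathbb E\|\hat B_{m+1}-\hat B_{m-4}\|^2+\sum_k2^{-k}\,\mathbb E(\langle h_k\rangle_{m+1}-\langle h_k\rangle_{m-4})^2\le\frac C{\varepsilon n}.$$

This bounds the first two terms of the lemma.

For any scalar function $h$ of the parameter,

$$\operatorname{Cov}_l(h,\phi)=\mathbb E\big[(\langle h\rangle_{l+1}-\langle h\rangle_l)\,\xi_{l+1}\ \big|\ \text{rows }1,\dots,l\big].$$

Testing against unit vectors gives $\mathbb E\|\operatorname{Cov}_l(h,\phi)\|^2\le C\,\mathbb E(\langle h\rangle_{l+1}-\langle h\rangle_l)^2$. Apply this to test functions, and also sum it over the entries of $B$. By Lemma A.1, $B=\phi\langle G\rangle_l+O_{L^2}(n^{-1/2})$. This bounds both covariance terms.

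It remains to bound $\epsilon_l$. Localization handles $\alpha$, and Lemma A.1 handles $\rho$. With $\delta^j=B^j-\hat B_l$,

$$B^{1\top}B^2-q_l=\delta^{1\top}\delta^2+\hat B_l^\top\delta^2+\delta^{1\top}\hat B_l .$$

The first term has posterior second moment at most $C\|\operatorname{Cov}_l(B,B)\|^2$. It therefore suffices to show that $\hat B_l^\top\phi$ is within $O_{L^2}(n^{-1/2})$ of a statistic.

Let $\hat B_{-i}$ and $\hat B_{-ij}$ be the posterior means with the indicated rows removed from the first $l$. Put

$$U_i=\hat B_{-i}^\top(\xi_i-\phi),\qquad U_{ij}=\hat B_{-ij}^\top(\xi_i-\phi).$$

Both have mean zero when row $i$ is integrated out given the parameter. Hence, for $i\ne j$,

$$\mathbb E\operatorname{tr}(U_i^\top U_j)=\mathbb E\operatorname{tr}\big((U_i-U_{ij})^\top(U_j-U_{ji})\big)\le C\,\mathbb E\|\hat B_{l-1}-\hat B_{l-2}\|^2=O(1/n).$$

So $l^{-1}\sum_iU_i=O_{L^2}(n^{-1/2})$. Since also $\mathbb E\|\hat B_l-\hat B_{-i}\|^2=O(1/n)$, the statistic $l^{-1}\sum_i\hat B_{-i}^\top\xi_i$ has the required property. ∎

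### D.3. Proof of Lemma A.2

Couple $\vartheta\sim\delta_0\otimes\Pi_n$ and $\vartheta'\sim Q$ so that $\mathbb E\|\vartheta-\vartheta'\|^2\le r^2$, where $0<r\to0$. Fix a sequence $l\in[n/2,3n/2]$. Generate samples $\mathcal D$ and $\mathcal D'$ from the two parameters. In the first $l$ rows, use the same covariates, the same uniform variables for the treatments, and noises with correlation $\varrho=1-r^{1/4}$. Generate later rows independently.

In a coupled row, $\mathbb P(A\ne A')\le Cr$. Compare the law of $z$ given $(\vartheta,\vartheta',x,z')$ with the following parameter-free kernel: change $A'$ with probability $r$, and draw $y/\sigma_A$ from $N(\varrho y'/\sigma_{A'},1-\varrho^2)$. The mean relative entropy is at most $Cr\log(1/r)+Cr^{1/4}$. Consequently, the conditional mutual information satisfies

$$I(\vartheta,\vartheta';\mathcal D_l\mid\mathcal D'_l)=o(n).$$

By data processing and the chain rule, this quantity bounds $\sum_{m\ge l}I(\mathcal D_l;\mathcal D'_{m+1}\mid\mathcal D'_m)$. So the summand is $o(1)$ at some $m\ge l$ with $m=l+o(n)$.

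At this $m$, the predictive laws of the next row with and without $\mathcal D_l$ are close in Hellinger distance. Under both laws, unit linear functionals of $\xi$ have bounded second moments. Hence the two conditional means of $\phi(\vartheta')$ differ by $o_{L^2}(1)$. By Lemma A.1, $\hat B^\circ=\mathbb E[B\mid\mathcal D_l,\mathcal D'_m]$ satisfies $\mathbb E\|\hat B^\circ-\hat B'_m\|^2\to0$.

Write $\mathrm{err}(m)=\mathbb E\operatorname{tr}\Gamma_m$ for $\Pi_n$, and $\mathrm{err}'(m)$ for $Q$. Pythagoras' theorem gives

$$\mathrm{err}'(m)=\mathrm{err}(l)-\mathbb E\|\hat B^\circ-\hat B_l\|^2+o(1). \tag{D.1}$$

Thus $\mathrm{err}'(l+o(n))\le\mathrm{err}(l)+o(1)$, and the same holds with the priors exchanged. By monotonicity and regularity,

$$\max_{|m-n|\le\varepsilon n}|\mathrm{err}'(m)-\mathrm{err}(n)|\to0$$

as $n\to\infty$ and then $\varepsilon\to0$.

Now (D.1) with $l=n$ gives $\mathbb E\|\hat B'_m-\hat B_n\|^2\to0$ at one $m=n+o(n)$. Orthogonality of martingale increments extends this to the whole window, in the same iterated limit. Since $\rho$ is consistently estimable, the states are close as well. ∎

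## Appendix E. Finite-Dimensional Computations

### E.1. Proof of Proposition 3.2

If $a^\top\bar g=0$ almost surely, then shifting $t$ along $a$ leaves $\mathbb EA$, $\mathbb E[Ay]$ and $\mathbb E[(1-A)y]$ unchanged to first order. This forces $a=0$, so $\mathcal I\succ0$.

If $qa=0$, then $\mathcal M\succeq0$ gives $\Gamma a=0$, and hence $a=0$. So $q\succ0$, and the Schur complement gives

$$\Sigma\preceq\kappa\mathcal I^{-1}. \tag{E.1}$$

Let $F_0=F-2e^\top a$. We claim that for every $Y\ne0$ there is a $\theta$ with $a=0$ and $F_0(\theta,Y)>0$.

Put $b=\Gamma Y\mathcal I^{-1}$ and $\theta=(0,\ q^{-1}b,\ -b-b^\top)$. Then $D\theta=-2\operatorname{sym}(\Sigma Y\mathcal I^{-1})$, so

$$F_0(\theta,Y)=2\kappa\operatorname{tr}(Y\mathcal I^{-1}Y\mathcal I^{-1})-\mathbb Es^2,\qquad s=\omega^\top q^{-1}b\bar g-\operatorname{tr}(b\bar H).$$

Let $J=-\nabla_\omega\bar g=\bar g\bar g^\top-\bar H$, so that $\mathbb EJ=\mathcal I$. The density $P(z\mid t)$ is log-concave in $t$, and Gaussian convolution preserves log-concavity [15]. Hence $J\succeq0$. Also, $\Gamma-\Gamma J\Gamma=\operatorname{Cov}(t\mid z,\omega)\succeq0$.

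For a vector field $\psi(z,\omega)$, integration by parts gives $\mathbb E[\omega^\top q^{-1}\psi]=\mathbb E[\operatorname{div}\psi+\bar g^\top\psi]$. The choice $\psi=s\,b\bar g$ yields $\mathbb Es^2=\mathbb E[\nabla s^\top b\bar g]$, where

$$\nabla s=q^{-1}b\bar g-Jb^\top q^{-1}\omega+J(b+b^\top)\bar g+\nabla\operatorname{tr}(bJ).$$

The choice $\psi=bJb\bar g$ then cancels the third derivatives and leaves

$$\mathbb Es^2=\mathbb E\big[\bar g^\top b^\top q^{-1}b\bar g+\operatorname{tr}(bJbJ)+\bar g^\top b^\top Jb\bar g\big].$$

Now $\operatorname{tr}(bJbJ)\le\operatorname{tr}(b^\top JbJ)$ and $b^\top Jb\preceq\mathcal I^{-1}Y\Gamma Y\mathcal I^{-1}$. Therefore

$$F_0(\theta,Y)\ge\operatorname{tr}\big(\mathcal I^{-1}Y\,\{2(\kappa\mathcal I^{-1}-\Sigma)+\Gamma q^{-1}\Gamma\}\,Y\big).$$

By (E.1), both summands in braces are positive semidefinite. On the kernel of the second, the first equals $2\kappa\mathcal I^{-1}$. Their sum is thus positive definite, which proves the claim.

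Next let $(\theta,Y)$ be a stationary point of $F_0$. Homogeneity and concavity in $\theta$ give $\sup F_0(\cdot,Y)=0$. By the claim, $Y=0$. Stationarity then gives $s_\theta=0$ and $D\theta=0$.

By (C.4), these two facts mean that $\mathbb E[(a+N^\top t)^\top g\mid z,\omega]=0$ for all $(z,\omega)$. Gaussian convolution is injective on functions of polynomial growth, so $(a+N^\top t)^\top g\equiv0$. Since $\mathbb E[gg^\top\mid t]\succ0$, we obtain $\theta=0$.

The square linear system for stationary points of $F$ is therefore nonsingular, and

$$F(\theta^*+\theta,\ Y^*+Y)=e^\top a^*+F_0(\theta,Y).$$

Together with the claim, this proves the equality in (3.2). Finally, $V=\sup_\theta F(\theta,Y^*)$. This is positive by the claim if $Y^*\ne0$. If $Y^*=0$, take $\theta=(\varepsilon e,0,0)$ with $\varepsilon$ small. ∎

### E.2. The derivative of the mean-field functional

Let $\mathbb E_\theta$ refer to (3.1) with $t\mid\omega\sim N(a+(I+N)^\top\omega,\ \Gamma+C)$, and put $\tilde t=t-a$. Barred functions keep their definitions from $\theta=0$. The score of this family at zero is $s_\theta$. In this notation, (C.5) reads

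$$\Phi_c(\theta)=\mathbb E_\theta\bar u+\operatorname{tr}\big(\Lambda\,\mathbb E_\theta[\bar g\tilde t^\top]\,\mathbb E_\theta[g\bar g^\top]\big)-\operatorname{tr}\big(\Lambda\,\mathbb E_\theta[\bar g\bar t^\top]\,\mathbb E_\theta[\bar g\bar g^\top]\big),$$

where, by (C.4),

$$\bar u=v^\top\bar g+\omega^\top M\bar g+\operatorname{tr}\{(\Gamma M+\kappa\Lambda)\bar H\}.$$

**Lemma E.1.** Near an admissible state, the derivative of $\Phi_c$ at zero is $\theta\mapsto e^\top a$ if and only if $c=c(\Xi)$.

*Proof.* Let $X$ be the derivative of $\mathbb E_\theta[(g-\bar g)\bar g^\top]$ at zero in the direction $\theta$. Integration by parts in $t$ given $\omega$ shows that

$$\mathbb E_\theta[\bar g\tilde t^\top]=\mathbb E_\theta[\bar g\omega^\top](I+N)+\mathbb E_\theta[\bar gg^\top](\Gamma+C).$$

Hence $\mathbb E_\theta[\bar g(\tilde t-\bar t)^\top]$ has derivative $X^\top\Gamma+\mathcal IC$. With $Y=\mathcal I\Lambda\mathcal I$, the product rule gives

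$$\dot\Phi_c(\theta)=\mathbb E[\bar us_\theta]+\operatorname{tr}(YC)+2\operatorname{tr}(\Lambda\mathcal I\Gamma X). \tag{E.2}$$

Integration by parts in $\omega$ gives

$$(I+N)\,\mathbb E_\theta[g\bar g^\top]-\mathbb E_\theta[\bar g\bar g^\top]=\mathbb E_\theta[q^{-1}\omega\bar g^\top-\bar H].$$

So $X=\mathbb E[s_\theta(q^{-1}\omega\bar g^\top-\bar H)]-N\mathcal I$. Substituting into (E.2) gives

$$\dot\Phi_c(\theta)=\mathbb E[s_{\theta_c}s_\theta]+\operatorname{tr}(YD\theta),$$

where

$$\theta_c=\big(v,\ \ M+2q^{-1}\Gamma\mathcal I\Lambda,\ \ 2\operatorname{sym}(\Gamma M+\kappa\Lambda-2\Gamma\mathcal I\Lambda)\big).$$

We have $D\theta_c=2\kappa\Lambda-4\operatorname{sym}(\Sigma\mathcal I\Lambda)$. This is the equation $\nabla_YF(\theta_c,Y)=0$, and it holds for every $c$. The condition $\dot\Phi_c(\theta)\equiv e^\top a$ is the equation $\nabla_\theta F(\theta_c,Y)=0$. Uniqueness of the stationary point completes the proof. ∎

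### E.3. Proof of Proposition 4.1

The preceding arguments apply to any target vector in place of $e$, and the solution is linear in that vector. Consider first the target $\alpha^{(1)}$. Write $e_\pi,e_1$ for coordinate vectors, and put $\tau^2=\sigma_1^2+R_1$.

For diagonal $\Gamma$, we have $\bar g_1=A(y-\omega_1)/\tau^2$ and $\bar H_{\pi1}=\bar g_\pi\bar g_1$. The matrix $\mathcal I$ is diagonal, with $\mathcal I_{11}=1/(2\tau^2)$. Stein's lemma and the symmetry $(A,\omega)\mapsto(1-A,-\omega)$ give

$$\mathbb EA=\tfrac12,\qquad \mathbb E[A\omega]=\tfrac\chi2qe_\pi,\qquad \mathbb E[A\omega\omega^\top]=\tfrac q2,$$

$$\mathbb E[A\bar g_\pi]=\tfrac\chi2,\qquad \mathbb E[A\bar g_\pi^2]=\tfrac j2,\qquad \mathbb E[A\bar g_\pi\omega]=0,\qquad \mathbb E[A\bar H_{\pi\pi}]=0 .$$

For any $f=f(A,\omega)$,

$$\mathbb E[s_\theta\bar g_1f]=\tau^{-2}\,\mathbb E\big[Af\,\{(a+N^\top\omega)_1+C_{\pi1}\bar g_\pi\}\big].$$

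Since $g_1$ is centered given $(A,t,\omega)$, we have $X_{1\pi}=-\mathbb E[s_\theta\bar g_1\bar g_\pi]$. Differentiating the Gaussian law of $t$ gives

$$X_{\pi1}=\tau^{-2}C_{\pi1}\,\mathbb E[A(\bar H_{\pi\pi}-\bar g_\pi^2)]=-\frac{jC_{\pi1}}{2\tau^2}.$$

Take $c=\big(e_1,\ -\chi e_\pi e_1^\top,\ -\lambda\operatorname{sym}(e_\pi e_1^\top)\big)$. Then $\bar u=\bar g_1\{1-\chi\omega_\pi-(\chi R+\kappa\lambda)\bar g_\pi\}$, and (E.2) becomes

$$2\tau^2\dot\Phi_c(\theta)=a_1\big\{1-\chi^2\gamma^2-\chi\lambda(\kappa-\delta_1)\big\}+C_{\pi1}\big\{\chi(1-jR)-\lambda j(1-jR+\kappa-\delta_1)\big\}.$$

Here $\delta_1\le\kappa$ by (E.1). Also $jR<1$, because $R-jR^2=\mathbb E\operatorname{Var}(t_\pi\mid z,\omega)$ is positive when $R>0$. So we can choose $\lambda$ to make the second brace vanish. The first brace is then the denominator in (4.1), and it is nonzero because the linear system is nonsingular.

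Rescaling $c$ solves the system for the target $\alpha^{(1)}$, with $v$ proportional to $e_1$. The control arm is symmetric. Subtracting the two solutions proves (4.1). ∎
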